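# Differentially Private Learning Using a Non-Private Spectral Algorithm, with Optimal Rates for Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for latent variable models often consist of a global search, such as whitening followed by tensor decomposition, and a local iteration. The search is the expensive part to make differentially private. We prove that it need not be private. If an arbitrary non-private search needs $n_0$ records, and a locally contractive iteration needs $m$ records to run at constant privacy level from a public starting point, then $\tilde O((n_0+m)/\epsilon)$ records suffice for an end-to-end $(\epsilon,\delta)$-private algorithm. Privacy holds on every input.

We apply this to independent component analysis in $d$ dimensions. For skewed sources, the private sample complexity for error $\eta$ is $\tilde\Theta(d/\eta^2+d^{3/2}/(\eta\epsilon))$. It is attained in polynomial time, with no dependence on condition number, eigengap or coherence. For sources with nonzero excess kurtosis, we attain the same optimal error once there are $\tilde O(d^2/\epsilon)$ records. We also obtain a reduction with additive overhead for separated Gaussian mixtures.

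## 1 Introduction

Spectral algorithms learn topic models, mixtures and independent components by whitening the data and decomposing a moment tensor [3]. DeCarolis, Ram, Esmaeili, Wang and Huang [13] asked where noise should be injected to make such an algorithm private at the least cost. They represent the algorithm as a flow graph and compare four cuts, called configurations, between the data and the output. Their bounds deteriorate with the smallest singular value of the second moment and with a gap between tensor eigenvalues. They find that none of the four is always best.

Each cut has a drawback. Noise added early must be survived by the search, which works with a weak signal in a large tensor. Noise added late must be calibrated to the sensitivity of a non-convex computation, which is hard to certify. By contrast, a noisy local iteration is cheap once a good starting point is public.

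The **goal** of this paper is **(1)** to release a good starting point for about the price of the local iteration, and **(2)** to use this to determine the optimal private rate for a basic tensor decomposition problem.

For **goal (1)** we run the unmodified search on a polylogarithmic number of disjoint blocks (Figure 1). Each result starts a copy of the local iteration, which we call a chain. The chains share their records and almost all of their noise, so contraction drives them together. We release a point only if they coalesce. The main difficulty is that shared noise does not protect the differences between chains, and even the event of coalescence could reveal a record. We design each round so that the joint view of any $B-1$ chains is private with respect to both one record and the entire state of the remaining chain.

```
block 1 --search--> θ_1 --step--> ... --step--> θ_1 --+
   :                 :                           :    +-- agree? --> output
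block B --search--> θ_B --step--> ... --step--> θ_B --+
        (no noise)      (same records, nearly the same noise)
```
**Figure 1:** Algorithmic flow of the reduction.

For **goal (2)** we study independent component analysis (ICA). Its moments have the same form as those of latent Dirichlet allocation (LDA), and it contains the long-document limit of LDA (Remark 15).

**Comparison against sample-and-aggregate.** The usual way to privatize a black-box search is to average its results over many blocks. The number of blocks then grows polynomially with the dimension, and it multiplies $n_0$. In our reduction the dimension enters additively. In return, we need a contractive local method and $\delta>0$.

**Summary of Contributions**

**(1)** We reduce private learning to non-private search and private local iteration, with additive sample complexity (Theorem 9). Contraction is needed only near the truth and only for typical data. It is never certified.

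**(2)** We give a polynomial-time private ICA algorithm with error $\tilde O(\sqrt{d/N}+d^{3/2}/(N\epsilon))$ for every invertible mixing matrix (Theorem 10).

**(3)** We prove a matching lower bound (Theorem 11). For skewed sources this settles the sample complexity up to logarithms, and shows that efficiency costs nothing more.

**(4)** We show that any learner for separated spherical Gaussian mixtures can be made private with additive overhead (Theorem 12).

## 2 Related Work

Private tensor decomposition was studied by Wang and Anandkumar [29], using incoherence, and for LDA in [13]. Releasing the moment tensor itself is studied in [12, 14]. Private ICA was considered by Imtiaz et al. [21]; we know of no earlier optimal rate for it. Without privacy, Auddy and Yuan [5] attain the optimal rate for sources with nonzero excess kurtosis in polynomial time from about $d^2$ samples, and show that low-degree polynomial algorithms need that many. The order $d^{3/2}$ is also the private cost of estimating a Gaussian covariance in relative spectral norm [9, 22].

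Sample-and-aggregate is due to Nissim, Raskhodnikova and Smith [24]. Reductions of that type for Gaussian mixtures have polynomial multiplicative overhead [4, 28]. Public data can replace the search [8], and in some non-convex problems it provably helps [17]. Privacy amplification by iteration [16] also exploits contraction, but its privacy proof requires every update to be globally non-expansive.

We borrow several ideas. Our filter is a version of FriendlyCore [28]. Scaling noise to a difference of gradients appears in private variance reduction [23]. Detecting that a start has been forgotten by watching coupled chains coalesce goes back to Propp and Wilson [25]. Our ICA iteration combines cumulant fixed points [20] with equivariant updates [11]. The search uses the squared tensor of [19] and random contractions as in [26]. The lower bound is a score attack [10]. The new ingredient is the round of Section 5 and its privacy analysis.

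## 3 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\circ$ for entrywise products and powers, $\operatorname{Diag}(X)$ for the diagonal part of $X$, and $\operatorname{row}(X)$ for its largest row norm. Datasets have $N$ records and are adjacent if they differ in one record. Throughout, $0<\epsilon\le1$ and $0<\delta\le10^{-3}$. Running times count real arithmetic, eigendecompositions and Gaussian draws.

**Definition 1 (Differential privacy).** Two laws $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. An algorithm is $(\epsilon,\delta)$-DP if its output laws on adjacent datasets are $(\epsilon,\delta)$-close.

Put $\tau_{\epsilon,\delta}=\sqrt{2\ln(1.25/\delta)}/\epsilon$. In the applications, $\ell$ is $\ln(Nd/\delta)$ plus a sufficiently large constant, and $\tilde O$ hides fixed powers of $\ell$. "With high probability" (w.h.p.) means failure probability at most $\operatorname{poly}(N,d,\ell)e^{-\ell^2}$, so polynomial union bounds are harmless. Constants $c,C$ may depend on the parameter $K$ below.

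## 4 Differentially Private Latent Variable Models

**The ICA model.** Fix $q\in\{3,4\}$ and $K\ge4$. Records are independent copies of
$$x=x_0+As\in\mathbb R^d,$$
where the vector $x_0$ and the invertible matrix $A$ are arbitrary and unknown. The sources $s_j$ are independent with unknown laws. They have mean $0$ and variance $1$, and $\mathbb E e^{|s_j|/K}\le2$. Their $q$-th cumulants satisfy $|\kappa_j|\ge1/K$ and may all be equal. Write $\Lambda=\operatorname{diag}(\kappa_j)$. The loss of an unmixing matrix $W$ is
$$\operatorname{loss}(W)=\min_{\Pi}\|WA-\Pi\|,$$
where $\Pi$ ranges over signed permutation matrices.

**Lemma 2 (Moments).** *If $y=Vs$, then $\operatorname{Cov}(y)=VV^\top$. The matrix of order-$q$ cumulants $M_{ij}=\operatorname{cum}(y_i,y_j,\dots,y_j)$ equals $V\Lambda(V^{\circ(q-1)})^\top$.*

This holds because cumulants are multilinear and mixed cumulants of independent variables vanish.

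**Local methods.** We state the reduction for a general iteration that averages a statistic and then updates a parameter.

**Definition 3 (Local method).** A local method consists of:

- a metric space $(\Theta,\mathsf d)$ and a finite group $\Gamma$ of isometries, called relabelings;
- a statistic $g(x,\theta)\in\mathbb R^p$ and an update $U:\Theta\times\mathbb R^p\to\Theta\cup\{\bot\}$;
- a radius $R$, a clipping level $G$, and a norm $|\cdot|$ on $\mathbb R^p$;
- smoothing distributions $Q_\theta$ on $\Theta$ with $\operatorname{TV}(Q_\theta,Q_{\theta'})\le L\,\mathsf d(\theta,\theta')$.

None of these depends on the data. We write $w=\mathbb E|\xi|$ for a standard Gaussian $\xi\in\mathbb R^p$.

**Definition 4 (Contraction).** The method is *$(m,\beta)$-contractive* for a distribution $P$ around $\theta^\star$ if the following conditions hold. First, $\mathsf d(\theta^\star,\pi\theta^\star)>3R$ for all $\pi\ne\mathrm{id}$. Second, a draw from $Q_\theta$ is within $R/4$ of $\theta$ with probability at least $1-\beta$. Third, fix any $\theta^\circ\in\Gamma\theta^\star$ and any $\theta,\theta'$ within $R$ of $\theta^\circ$. Draw $x_1,\dots,x_m\sim P$ and put $\bar g(\theta)=\frac1m\sum_i g(x_i,\theta)$. With probability at least $1-\beta$, for all $i$ and all $|e|,|e'|\le R$,
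$$\|g(x_i,\theta)\|\le G,\qquad \|g(x_i,\theta)-g(x_i,\theta')\|\le (G/R)\,\mathsf d(\theta,\theta'),\tag{C1}$$
$$\mathsf d\big(U(\theta,\bar g(\theta)+e),\ \theta^\circ\big)\le R/2+|e|,\tag{C2}$$
$$\mathsf d\big(U(\theta,\bar g(\theta)+e),\ U(\theta',\bar g(\theta')+e')\big)\le\tfrac12\mathsf d(\theta,\theta')+|e-e'|.\tag{C3}$$

These conditions concern one fixed pair of parameters at a time. In particular, $g$ may be discontinuous.

**Problem Statement.** A *search with sample size $n_0$* is any algorithm that, from $n_0$ draws of $P$, returns a point within $R/8$ of $\Gamma\theta^\star$ with probability at least $0.95$. We want to privately release a point within $R$ of $\Gamma\theta^\star$. The natural benchmark is $Gw/R$ records: at this batch size, the Gaussian mechanism for $\bar g$ has error of order $R$ in the norm $|\cdot|$.

## 5 Sensitivity of the Chains in the Algorithmic Flow

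Set
$$T=\Big\lceil4\ln\tfrac{4(1+LR)}{\delta}\Big\rceil,\qquad \epsilon_0=\tfrac1{2T+2},\qquad\delta_0=\tfrac{\epsilon_0\delta}8,\qquad\tau=\tau_{\epsilon_0,\delta_0}.$$
Let $B$ be the least positive integer with $B\ge800\tau^2\ln(2B/\delta_0)$, and let $\lambda=5B^{7/2}\tau$. Then $B=O(T^4)$ and $\lambda=O(T^{31/2})$.

A number $s$ *passes the test* if $s+\nu>0.7B$, where $\nu$ is a fresh $\mathcal N(0,4B\tau^2)$ variable clipped to $[-0.1B,0.1B]$. Passing implies $s>0.6B$, and every $s>0.8B$ passes.

There are $B$ chains. A chain with state $\bot$ is dead. Given symmetric weights $f_{cc'}\in[0,1]$, the operation $\mathsf{Filter}(f)$ kills each chain $c$ whose score $s_c=\sum_{c'}f_{cc'}$ fails the test. Weights involving a dead chain are zero. Chains with $f_{cc'}>0$ are *friends*. Every survivor has more than $0.6B$ friends, so **any two survivors have a common friend**.

**Procedure 1 (Private release of a starting point).** The input is $B$ blocks of $n_0$ records and $T$ batches of $m$ records, all disjoint.

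1. **Search.** Run the search on block $c$ to get $\theta_c$. Kill chain $c$ unless $\mathsf d(\theta_c,\pi\theta_c)>2R$ for all $\pi\ne\mathrm{id}$.

2. **Align.** Apply $\mathsf{Filter}$ with $f_{cc'}=\mathbf 1[\min_\pi\mathsf d(\theta_c,\pi\theta_{c'})\le R/4]$. Relabel each survivor so that it is within $R/2$ of the first survivor. Then apply one uniformly random relabeling to all survivors.

3. **Contract.** For $t=0,\dots,T-1$, take a new batch $x_1,\dots,x_m$ and put $\Delta=(3/4)^tG$.
   - (a) For each live $c$, let $g_{ic}$ be $g(x_i,\theta_c)$ clipped to norm $G$. Let $n_{cc'}=\#\{i:\|g_{ic}-g_{ic'}\|>\Delta\}$. Apply $\mathsf{Filter}$ with $f_{cc'}=\max(0,1-n_{cc'}/B)$, and let $S$ be the set of survivors.
   - (b) Let $J=\{i:\|g_{ic}-g_{ic'}\|\le2\Delta\text{ for all }c,c'\in S\}$. Draw independent standard Gaussian vectors $\xi$ and $(\zeta_c)_{c\in S}$. For $c\in S$ set
   $$\hat g_c=\frac1m\Big(\sum_{i\in J}g_{ic}+\lambda G\,\xi+\lambda\Delta\,\zeta_c\Big),\qquad\theta_c\leftarrow U(\theta_c,\hat g_c).$$

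4. **Release.** Compute scores from $f_{cc'}=\mathbf 1[\mathsf d(\theta_c,\theta_{c'})\le(3/4)^TR]$. If the average score fails the test, output $\bot$. Otherwise output a draw from $Q_{\theta_c}$ for a chain $c$ of largest score.

The shared noise $\lambda G\xi$ stays large, but it moves all chains together. The individual noise $\lambda\Delta\zeta_c$ shrinks with the distance between the chains.

In the next four lemmas we fix an index $b$ and compare two executions on adjacent datasets. Before the step in question, all chains other than $b$ have the same state in both executions. The two states of chain $b$ are arbitrary. Proofs are in Appendix B.

**Lemma 5 (Filtering).** *In Steps 2 and 3(a), the laws of the set of survivors other than $b$ are $(\epsilon_0,4\delta_0)$-close.*

**Lemma 6 (Alignment).** *If those sets coincide in Step 2, their aligned states have the same joint law.*

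**Lemma 7 (Shared statistics).** *If those sets coincide in Step 3(a), the laws of $(\hat g_c)_{c\in S\setminus\{b\}}$ are $(\epsilon_0,\delta_0)$-close, whether or not $b$ survives in either execution.*

**Lemma 8 (Output).** *The laws of the test result in Step 4 are $(\epsilon_0,4\delta_0)$-close. If both tests pass, the output laws are $(0,\delta/2)$-close.*

## 6 The End-to-End Private Algorithm

### 6.1 The Reduction

**Theorem 9 (Non-private search suffices).** *Let $N\ge2(Bn_0+Tm)/\epsilon$. Run Procedure 1 on $Bn_0+Tm$ records sampled without replacement.*

*(i) The algorithm is $(\epsilon,\delta)$-DP, for every local method and every algorithm used in Step 1.*

*(ii) Suppose the records are drawn independently from $P$, Step 1 uses a search with sample size $n_0$, and the method is $(m,\beta)$-contractive with*
$$m\ge CT^{16}\,Gw/R$$
*for an absolute constant $C$. Then the output is within $R$ of $\Gamma\theta^\star$ with probability at least $1-\delta-(TB^2+1)\beta$.*

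The proof is in Appendix B. The algorithm calls the search $B$ times and uses polynomially many operations of the local method. In both applications below, finding a relabeling is a simple rounding or matching computation.

### 6.2 Utility Guarantees

**Theorem 10 (ICA).** *There is a polynomial-time $(\epsilon,\delta)$-DP algorithm such that, in the ICA model with $N\ge\ell^{C}d^{q/2}/\epsilon$, with probability at least $0.99$,*
$$\operatorname{loss}(\widehat W)=\tilde O\bigg(\sqrt{\frac dN}+\frac{d^{3/2}}{N\epsilon}\bigg).$$

**Theorem 11 (Lower bound).** *Let $d$ be sufficiently large, $\eta\le10^{-3}$ and $\delta\le\epsilon^2/d^2$. For either value of $q$, suppose an $(\epsilon,\delta)$-DP algorithm has loss at most $\eta$ with probability at least $0.9$ throughout the ICA model. Then, whatever its running time,*
$$N=\Omega\bigg(\frac d{\eta^2}+\frac{d^{3/2}}{\eta\epsilon}\bigg).$$

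For $q=3$ the two theorems match up to logarithms for all $\epsilon\le1$ and $\eta\le10^{-3}$. For $q=4$ the error is optimal above the sample threshold $d^2/\epsilon$. At constant $\epsilon$, that threshold agrees up to logarithms with the non-private low-degree threshold of [5].

**Theorem 12 (Gaussian mixtures).** *Let $P=\sum_{j\le k}\omega_j\mathcal N(\mu_j,I_d)$, where $k$ and a lower bound $\omega\le\min_j\omega_j$ are known and the means are at least $80\sqrt\ell$ apart. Suppose some algorithm finds all the means to within distance $1$ from $n_0$ samples, with probability at least $0.95$. If $N\ge\ell^C(n_0+d/\omega)/\epsilon$, then an $(\epsilon,\delta)$-DP algorithm finds all the means to within*
$$\tilde O\bigg(\sqrt{\frac d{\omega N}}+\frac d{\omega N\epsilon}\bigg)$$
*with probability at least $0.99$. It makes $\tilde O(1)$ calls to the given algorithm and otherwise runs in polynomial time. No bound on the means is needed.*

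Theorems 10 and 12 are proved in Appendix D, and Theorem 11 in Appendix E.

### 6.3 Comparison with Other Configurations

The next two remarks describe what the standard analyses give. They are not lower bounds.

**Remark 13 (Noise on the whitened tensor).** A whitened record has norm about $\sqrt d$. The Gaussian mechanism therefore adds a tensor of spectral norm about $d^{(q+1)/2}/(N\epsilon)$. Making this smaller than the signal takes $\sqrt d$ times as many records as Theorem 10, even if whitening is free.

**Remark 14 (Noise on an averaged output).** Estimates from blocks of $n_0=d^{q/2}$ records have Frobenius error about $d/\sqrt{n_0}$. Averaging them privately adds spectral error about $d^{3/2}\sqrt{n_0}/(N\epsilon)$. This requires $d^{9/4}/\epsilon$ records for $q=3$ and $d^{5/2}/\epsilon$ for $q=4$.

**Remark 15 (LDA with long documents).** In the long-document limit, a record is $\mu\vartheta$, where $\mu$ has $k$ linearly independent topic columns and $\vartheta\sim\operatorname{Dir}(\alpha)$. Suppose $\alpha_0=\sum_j\alpha_j$ is known, as in [13], and each $\alpha_j$ lies between two positive constants. Multiplying a record by an independent $\operatorname{Gamma}(\alpha_0)$ variable makes its topic coordinates independent Gamma variables, as in [2]. This is the model with $q=3$ and $A=\mu\operatorname{diag}(\sqrt{\alpha_j})$ on the column space of $\mu$.

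Any $k$ records span that space almost surely, so a private majority vote releases it from $O(k\log(1/\delta)/\epsilon)$ records. Theorem 10 then applies with $\tilde O(k^{3/2}/\epsilon)$ documents, regardless of vocabulary size, singular values or gaps. This remark does not cover documents of finite length.

## 7 Conclusion

When a spectral algorithm is followed by a contractive iteration, no noise has to be calibrated to the sensitivity of the spectral stage. For ICA with skewed sources this yields the optimal private sample complexity in polynomial time, up to logarithms. The logarithmic factors are large, and we make no claim of practicality. We do not know whether the threshold $d^2/\epsilon$ for $q=4$ can be lowered to $d^2+d^{3/2}/\epsilon$.

## Appendix A: Differential Privacy Review

We use three standard facts.

- **Gaussian mechanism** [15]. If $\xi$ is standard Gaussian, $\epsilon\le1$ and $\|u\|\le1/\tau_{\epsilon,\delta}$, then the laws of $\xi$ and $\xi+u$ are $(\epsilon,\delta)$-close.
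- **Composition** [15]. Privacy parameters add under adaptive composition, and post-processing preserves them.
- **Subsampling** [6]. A $(1,\delta)$-DP algorithm run on a uniformly sampled fraction $r$ of the records is $(\ln(1+(e-1)r),r\delta)$-DP.

**Lemma 16 (Composition with a hidden state).** *Two processes each keep a hidden state and emit a sequence of messages. Suppose that, whenever their first $t-1$ messages agree, the laws of the next message are $(\epsilon_t,\delta_t)$-close for every pair of hidden states they can then have. Then the laws of the message sequences are $(\sum_t\epsilon_t,\sum_t\delta_t)$-close.*

*Proof.* Given the earlier messages, the law of the next one is a mixture over hidden states. Integrating the closeness inequalities over both mixing distributions shows that the two mixtures are close. At a history that one process cannot reach, define its next-message law to be that of the other. Now apply adaptive composition. ∎

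## Appendix B: Sensitivity Proofs

**Proof of Lemma 5.** Fix $c\ne b$. The weight $f_{cb}$ changes by at most $1$. Every other weight $f_{cc'}$ is unchanged in Step 2 and changes by at most $1/B$ in Step 3(a). So $(s_c)_{c\ne b}$ changes by at most $2\sqrt B$ in Euclidean norm. With unclipped noise, the noisy scores would be $(\epsilon_0,\delta_0)$-close. Clipping occurs with probability at most $2Be^{-B/(800\tau^2)}\le\delta_0$. It therefore adds at most $(1+e^{\epsilon_0})\delta_0\le3\delta_0$ to the second parameter. ∎

**Proof of Lemma 6.** Survivors have common friends, so the alignment is possible, and it produces states of diameter at most $R$. Let $S_0$ be the common set of survivors other than $b$.

Consider any two relabelings $(\pi_c\theta_c)_{c\in S_0}$ and $(\pi'_c\theta_c)_{c\in S_0}$ of diameter at most $R$. After a global relabeling they agree in one coordinate. In every other coordinate they are then within $2R$, so they agree there too, by the check in Step 1. Thus all such tuples lie in one $\Gamma$-orbit, which depends only on $(\theta_c)_{c\in S_0}$. The final random relabeling makes the tuple uniform on that orbit in both executions. ∎

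**Proof of Lemma 7.** We first bound the number of discarded records in either execution. Survivors $c,c'$ have a common friend $c''$. A record with $\|g_{ic}-g_{ic'}\|>2\Delta$ is counted in $n_{cc''}$ or in $n_{c'c''}$, and both counts are less than $B$. Summing over pairs, at most $B^3-1$ records lie outside $J$.

Use primes for the second execution. Let $S_0=S\setminus\{b\}=S'\setminus\{b\}$, which we may assume is nonempty. For $c\in S_0$ put
$$D_c=\sum_{i\in J}g_{ic}-\sum_{i\in J'}g'_{ic}.$$
All indices in $J\cap J'$ cancel, except possibly that of the changed record. So at most $2B^3$ terms remain. Each has norm at most $G$. Each also varies by at most $2\Delta$ as $c$ ranges over $S_0$, because its own execution retained it. Fixing $c_0\in S_0$ gives
$$\|D_{c_0}\|\le2B^3G,\qquad\|D_c-D_{c_0}\|\le4B^3\Delta.$$
The difference between the executions is therefore absorbed by shifting $\xi$ by $D_{c_0}/(\lambda G)$ and each $\zeta_c$ by $(D_c-D_{c_0})/(\lambda\Delta)$. The squared length of this shift is at most $(4B^6+16B^7)/\lambda^2\le1/\tau^2$. The Gaussian mechanism gives the claim. ∎

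**Proof of Lemma 8.** The average score changes by at most $2$, so the first claim follows as in Lemma 5. If both tests pass, each selected chain has more than $0.6B$ friends in its own execution. Some index other than $b$ belongs to both sets of friends, and its state is the same in both executions. The selected states are thus within $2(3/4)^TR$. Their smoothing distributions differ in total variation by at most $2LR(3/4)^T\le\delta/2$. ∎

**Proof of Theorem 9(i).** Fix the random coins of the search and two adjacent inputs to Procedure 1. Let $b$ be the block containing the changed record, or any index if that record is in a batch. After Step 1, only chain $b$ can differ.

Treat chain $b$ as the hidden state in Lemma 16. The messages are the quantities in Lemmas 5–8. They determine the states of all other chains, and they include the output. There are $2T+2$ messages costing at most $(\epsilon_0,4\delta_0)$ each, and the output costs $(0,\delta/2)$. Hence Procedure 1 is $(1,\delta)$-DP. Subsampling at rate at most $\epsilon/2$ completes the proof. ∎

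**Proof of Theorem 9(ii).** By Hoeffding's inequality, at least $0.9B$ searches succeed, except with probability $e^{-B/200}\le\delta/2$. Successful chains pass the check in Step 1 and are mutual friends in Step 2, so they survive. The first survivor has a successful friend and is within $3R/8$ of $\Gamma\theta^\star$. After alignment, the survivors have diameter at most $R$ and lie within $7R/8$ of a single $\theta^\circ\in\Gamma\theta^\star$.

The norm $|\cdot|$ is $O(w)$-Lipschitz, since $w\ge\sqrt{2/\pi}\,|u|$ for each Euclidean unit vector $u$. By Gaussian concentration, all the vectors $\xi,\zeta_c$ have norm $|\cdot|$ at most $w'=O(w\sqrt T)$, except with probability $\delta/2$. The assumption on $m$ gives $2\lambda Gw'/m\le R/4$.

Suppose that at the start of round $t$ the live chains lie within $R$ of $\theta^\circ$ and have diameter at most $\rho=(3/4)^tR$. The new batch is independent of their states. So (C1)–(C3) hold for all pairs, except with probability $B^2\beta$. By (C1), nothing is clipped, all counts $n_{cc'}$ vanish, and no chain or record is discarded. Thus $\hat g_c=\bar g(\theta_c)+e_c$ with
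$$|e_c|\le R/4,\qquad|e_c-e_{c'}|\le\rho/4.$$
By (C2) the new states are within $3R/4$ of $\theta^\circ$. By (C3) their diameter is at most $3\rho/4$.

By induction, the average score in Step 4 is at least $0.81B$, so the test passes. Smoothing moves the output by at most $R/4$, except with probability $\beta$. ∎

## Appendix C: Some Useful Inequalities

Schur's inequality [7] states that
$$\|X\circ(YZ^\top)\|\le\|X\|\operatorname{row}(Y)\operatorname{row}(Z).\tag{1}$$
In particular, $\|X\circ Y\|\le\|X\|\operatorname{row}(Y)\le\|X\|\|Y\|$.

For a vector $s$ of independent sources as in our model, Bernstein's inequality and the sub-exponential Hanson–Wright inequality [18] give
$$\mathbb P(|u^\top s|>t\|u\|)\le Ce^{-ct},\qquad\mathbb P(|s^\top Hs-\operatorname{tr}H|>t\|H\|_F)\le Ce^{-c\sqrt t}.\tag{2}$$
Say that a random vector $u$ of dimension at most $d^2$ has *type $(a,\bar a)$* if $\mathbb Euu^\top\preceq Ca^2I$ and $\mathbb P(\|u\|>t\bar a)\le Cd^2e^{-ct^{1/3}}$ for all $t>0$.

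**Lemma 17.** *Let $u,v$, possibly dependent, have types $(a,\bar a)$ and $(b,\bar b)$. For $m\le N$ independent copies, w.h.p.*
$$\Big\|\frac1m\sum_iu_iv_i^\top-\mathbb Euv^\top\Big\|=\tilde O\Big(\frac{\bar ab+a\bar b}{\sqrt m}+\frac{\bar a\bar b}m\Big).$$

*Proof.* Replace $uv^\top$ by zero if $\|u\|>C\ell^6\bar a$ or $\|v\|>C\ell^6\bar b$. W.h.p. no sample changes, and the mean changes by at most $\bar a\bar b/m$. The truncated matrices have norm $\tilde O(\bar a\bar b)$. Their two matrix second moments have norms $\tilde O(\bar a^2b^2)$ and $\tilde O(a^2\bar b^2)$. Apply the matrix Bernstein inequality [27]. ∎

We estimate a cross-covariance $\operatorname{Cov}(u,v)$ by averaging $\frac12(u-u')(v-v')^\top$ over $m$ independent pairs of records.

**Lemma 18.** *Let $V_1,V_2$ be fixed matrices with at most $d$ rows, each of norm at most $3$. Let $r\in\{1,2,3\}$ and $m\ge d$. W.h.p. the estimate of $\operatorname{Cov}(V_1s,(V_2s)^{\circ r})$ has spectral error*
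$$\tilde O(\sqrt{d/m})\,(1+\|V_1\|+\|V_2\|).$$

*Proof.* By (2) and Lemma 17 with $\bar a=\bar b=\sqrt d$, it suffices to show that $\|\operatorname{Cov}(y^{\circ r})\|=O(\|V_2\|^2)$ for $y=V_2s$. Expand $\operatorname{Cov}(y_i^r,y_j^r)$ in cumulants. The sum runs over partitions of the $2r$ factors in which at least one block meets both groups of factors.

A block within one group contributes a bounded factor depending only on $i$ or only on $j$. This is a bounded diagonal scaling. A block meeting both groups contributes a matrix $V_2^{\circ a}D(V_2^{\circ a'})^\top$, with $a,a'\ge1$ and $D$ diagonal and bounded. By (1), one such matrix has norm $O(\|V_2\|^2)$, and entrywise multiplication by each further one costs a constant factor. ∎

## Appendix D: Utility Proofs

For ICA, first replace disjoint triples of records by $(2x-x'-x'')/\sqrt6$. This removes $x_0$, keeps $A$, and multiplies the third and fourth cumulants by $1/\sqrt6$ and $1/2$. After adjusting $K$, we may assume $x_0=0$. Grouping records in this way, or into pairs, preserves adjacency.

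### D.1 A Local Method for ICA

Let $\Theta$ be the invertible matrices, with
$$\mathsf d(W,W')=\ln\big(1+\max\{\|WW'^{-1}-I\|,\|W'W^{-1}-I\|\}\big).$$
This is a metric, because $1+\|XY-I\|\le(1+\|X-I\|)(1+\|Y-I\|)$. Let $\Gamma$ be the signed permutations, acting on the left. They are isometries, and each nontrivial one moves every point by at least $\ln2$. Alignment is done by rounding the entries of $WW'^{-1}$.

For a pair of records, put $y=Wx$ and $y'=Wx'$, and define
$$g=\tfrac12\Big((y-y')(y-y')^\top,\ \ (y-y')(y^{\circ(q-1)}-y'^{\circ(q-1)})^\top\Big).$$
Given a pair of matrices $v=(\Sigma,Y)$, let $M=Y$ if $q=3$ and $M=Y-3\Sigma\operatorname{Diag}(\Sigma)$ if $q=4$. Define
$$\Psi(v)=\operatorname{Diag}(\Sigma)^{-1/2}\operatorname{Diag}(M)\,M^{-1},\qquad U(W,v)=\Psi(v)W.$$
Set $U=\bot$ if this is undefined or singular. Let $Q_W$ be the law of $(I+\sigma Z)W$, where $Z$ has independent standard Gaussian entries and $\sigma=cR/(\sqrt d+\ell)$. For a pair of matrices, $\|\cdot\|_{\rm op}$ denotes the larger spectral norm.

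**Lemma 19.** *For a small constant $R$ and $m\ge\ell^Cd$, this method is contractive around $A^{-1}$, with all the events of Definition 4 holding w.h.p. Its parameters are $G=\tilde O(d)$, $w=O(\sqrt d)$ and $L=\tilde O(d)$.*

*Proof.* By relabeling the sources, we may take $\theta^\circ=A^{-1}$. Write $V=WA$. For $V,V'$ within $1/10$ of $I$, the quantities $\mathsf d(W,W')$ and $\|V-V'\|$ are within a factor $2$ of each other.

*The population update.* Let $v(V)=\mathbb Eg$. If the statistic has error $h$, the update sends $V$ to $\Phi(V,h)=\Psi(v(V)+h)V$. By Lemma 2,
$$\Phi(V,0)=\operatorname{Diag}(VV^\top)^{-1/2}\operatorname{Diag}(M)\,(V^{\circ(q-1)})^{-\top}\Lambda^{-1}.$$
Put $V=I+E$ and $D=\operatorname{Diag}(E)$. To first order, the first three factors are $I-D$, $\Lambda(I+qD)$ and $I-(q-1)D$. Hence $\Phi(I,0)=I$ and $\partial_V\Phi(I,0)=0$.

The map $\Phi$ is built from matrix products, entrywise products, diagonal parts, and inverses and diagonal square roots of well-conditioned matrices. By (1), its first two derivatives are bounded in spectral norm, independently of $d$, on a neighborhood of $(I,0)$ of constant radius. So there is a constant $C_0\ge1$ such that, for all small $R$,
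$$\|\Phi(V,h)-\Phi(V',h')\|\le C_0\big(R\|V-V'\|+\|h-h'\|_{\rm op}\big)\tag{3}$$
whenever $V-I$, $V'-I$, $h$ and $h'$ have spectral norm at most $2R$.

*Sampling error.* For each fixed $V$ with $\|V\|\le3$, inequality (2) gives $\|g\|=\tilde O(d)$ for all records in the batch w.h.p. Lemma 18 gives $\|\bar g-v(V)\|_{\rm op}=\tilde O(\sqrt{d/m})$.

Both $g$ and $\bar g-v$ are polynomials of degree at most $4$ in $V$. Apply these bounds at five equally spaced points of the unit-length segment from $V$ in the direction of $V'$. Lagrange interpolation bounds the derivatives along the segment. Thus, between $V$ and $V'$, the two quantities change by at most $\tilde O(d)\|V-V'\|$ and $\tilde O(\sqrt{d/m})\|V-V'\|$, respectively. This proves (C1).

Take $|e|=2C_0\|e\|_{\rm op}$, so that $w=O(\sqrt d)$. Choose $R\le1/(64C_0)$, and choose $m$ so that the factors $\tilde O(\sqrt{d/m})$ above are at most $R/(16C_0)$. Then (3), with $h=\bar g-v(V)+e$, gives (C3). Comparing with $(V',h')=(I,0)$ gives (C2).

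*Smoothing.* W.h.p. $\sigma\|Z\|\le R/8$, so smoothing moves $W$ by at most $R/4$. Let $X=W'W^{-1}$ satisfy $\|X-I\|\le1/2$. The divergence $\mathrm{KL}$ between the Gaussian matrices $(I+\sigma Z)X$ and $I+\sigma Z$ is $O((d/\sigma^2+d^2)\|X-I\|^2)$. Pinsker's inequality gives $L=\tilde O(d)$. For $\|X-I\|>1/2$ the required bound is trivial. ∎

### D.2 A Non-Private Spectral Search

**Lemma 20.** *From $\tilde O(d^{q/2})$ records, a polynomial-time algorithm finds $W$ with $\operatorname{loss}(W)=O(\ell^{-4})$ w.h.p.*

*Proof.* Put $\gamma=\ell^{-4}$. We use $O(\ell^2)$ fresh batches, each of $m=\ell^Cd^{q/2}$ pairs.

**Step 1: whitening.** Estimate the covariance by $\widehat\Sigma$, and replace later records by $z=\widehat\Sigma^{-1/2}x=A_1s$. The matrix $A_1^\top A_1$ is the inverse of the estimated covariance of $s$. By Lemma 18, $A_1$ is within $\gamma$ of an orthogonal matrix. The remaining steps commute with rotations, so in the analysis we assume $\|A_1-I\|\le\gamma$.

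**Step 2: a map that suppresses off-diagonal entries.** Consider linear maps on symmetric matrices. Say that a random map $\widehat{\mathcal M}$ *$\gamma$-simulates* $\mathcal M$ if, for each fixed $H$, w.h.p. the norm of $(\widehat{\mathcal M}-\mathcal M)H$ is at most $\gamma$ times that of $H$, in both the spectral and Frobenius norms. We construct a self-adjoint $O(\gamma)$-simulation of
$$\mathcal M(H)=\Lambda^{5-q}\operatorname{Diag}(H).$$

For $q=4$, let $\widehat{\mathcal M}(H)$ be the batch average of
$$\tfrac12(z^\top Hz-z'^\top Hz')(zz^\top-z'z'^\top)-2H.$$
With $\Sigma=A_1A_1^\top$, its mean is $A_1\Lambda\operatorname{Diag}(A_1^\top HA_1)A_1^\top+2\Sigma H\Sigma-2H$. This is $\mathcal M(H)$ up to relative error $O(\gamma)$ in both norms. By (2), the vector $(z^\top Hz-z'^\top Hz')z$ has type $(\|H\|_F,\sqrt d\|H\|_F)$, and $z$ has type $(1,\sqrt d)$. Lemma 17 bounds the spectral fluctuation by $\tilde O(\sqrt{d/m})\|H\|_F$. This is relative error $\tilde O(d/\sqrt m)\le\gamma$ in both norms.

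For $q=3$, let $\widehat{\mathcal T}$ be the batch average of the symmetric tensor with entries
$$z_a(z_bz_c-z'_bz'_c)-z'_a(z_bz'_c+z'_bz_c).$$
Its mean is $\mathbb Ez^{\otimes3}$. Let $\widehat F=[\widehat{\mathcal T}_1|\cdots|\widehat{\mathcal T}_d]$ be its $d\times d^2$ matrix of slices, let $F=\mathbb E\widehat F$, and let $\widehat F'$ be an independent copy. Define $\widehat{\mathcal M}(H)$ as the symmetric part of
$$\widehat F(I\otimes H)\widehat F'^\top=\sum_l\widehat{\mathcal T}_lH\widehat{\mathcal T}'_l.$$
This map is self-adjoint because the slices are symmetric. Its mean is
$$A_1\Lambda\big[(A_1^\top A_1)\circ(A_1^\top HA_1)\big]\Lambda A_1^\top,$$
which is $\mathcal M(H)$ up to relative error $O(\gamma)$ in both norms. Taking $H=I$ also shows that $\|F\|=O(1)$.

For a fixed matrix $X$ with at most $d^2$ columns, each sample contributes two rank-one terms to $\widehat FX$. Their left factors have type $(1,\sqrt d)$. The entries of their right factors are centered quadratic forms, so by (2) these factors have type $(\|X\|,\|X\|_F)$. Apply Lemma 17 to $X$, and then to each of its columns:
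$$\|(\widehat F-F)X\|=\tilde O\Big(\frac{\sqrt d\|X\|+\|X\|_F}{\sqrt m}\Big),\qquad\|(\widehat F-F)X\|_F=\tilde O\Big(\sqrt{\tfrac dm}\Big)\|X\|_F.\tag{4}$$
With $X=I$ this gives $\|\widehat F'\|=\tilde O(1+d/\sqrt m)$.

Now condition on $\widehat F'$ and take $X=(I\otimes H)\widehat F'^\top$, which has $d$ columns. We have $\|X\|\le\|H\|\|\widehat F'\|$ and
$$\|X\|_F^2=\operatorname{tr}\Big(H^2\sum_l\widehat{\mathcal T}_l'^2\Big)\le\|H\|_F^2\|\widehat F'\|^2.$$
By (4), the term $(\widehat F-F)(I\otimes H)\widehat F'^\top$ has relative size $\tilde O(\sqrt{d/m}+d^{3/2}/m)\le\gamma$ in both norms. The remaining term $F(I\otimes H)(\widehat F'-F)^\top$ is bounded in the same way after transposition.

**Step 3: equalizing the diagonal.** For a small constant $c$, the map $\mathcal R=\mathrm{Id}-c\mathcal M^2$ fixes off-diagonal entries and multiplies diagonal entries by numbers in $[0,1-c']$, with $c'>0$. All its powers have norm at most $2$ in both norms. For a suitable $t=O(\ell)$, the map $\mathrm{Id}-\mathcal R^t$ is within $\gamma$ of $\operatorname{Diag}$.

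Replace every occurrence of $\mathcal M$ in this product by an independent copy of $\widehat{\mathcal M}$, and call the result $\widehat{\mathcal D}$. In the identity
$$\widehat{\mathcal R}_t\cdots\widehat{\mathcal R}_1H-\mathcal R^tH=\sum_i\mathcal R^{t-i}(\widehat{\mathcal R}_i-\mathcal R)\widehat{\mathcal R}_{i-1}\cdots\widehat{\mathcal R}_1H,$$
each error acts on a matrix independent of it. By induction, that matrix has at most three times the norm of $H$. So $\widehat{\mathcal D}$ is an $O(\ell\gamma)$-simulation of $\operatorname{Diag}$.

Likewise, a product $\mathcal L_t=\widehat{\mathcal D}_t\cdots\widehat{\mathcal D}_1$ of $t=O(\ell)$ independent copies is an $O(\ell^2\gamma)$-simulation of $\operatorname{Diag}$. Its adjoint has the same law, since taking the adjoint only reverses the order of independent self-adjoint factors.

**Step 4: finding every component.** Let $Z$ be a standard Gaussian element of the space of symmetric matrices, and put $Z_t=\mathcal L_tZ$. Then
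$$(Z_t-Z)_{jj}=\big\langle(\mathcal L_t^*-\operatorname{Diag})e_je_j^\top,\ Z\big\rangle.$$
Given $\mathcal L_t$, this is a centered Gaussian, w.h.p. of standard deviation $O(\ell^2\gamma)$. So all diagonal entries change by $O(\ell^3\gamma)$ w.h.p., and $\|\operatorname{Diag}Z_t\|=O(\ell)$. The off-diagonal part $O_t$ of $Z_t$ satisfies
$$\|O_{t+1}\|\le O(\ell\gamma)(\|O_t\|+\ell),\qquad\|O_0\|=O(\sqrt d+\ell).$$
After $t=O(\ell)$ steps we therefore have $\|Z_t-\operatorname{Diag}Z\|=O(1/\ell)$.

Repeat with $Cd^2\ell^2$ independent matrices $Z$, using the same $\mathcal L_t$. Keep the top eigenvector of $Z_t$ whenever its top eigengap is at least $1/2$. By the Weyl and Davis–Kahan inequalities, each kept vector is within $O(1/\ell)$ of some $\pm e_j$.

Every $j$ occurs w.h.p. Indeed, the event $Z_{jj}\ge1+\max_{l\ne j}Z_{ll}$ would have probability $1/d$ if $Z_{jj}$ had mean $1$. The likelihood ratio for that shift has second moment $e$. By Cauchy–Schwarz, the actual probability is at least $1/(ed^2)$.

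Remove near-duplicates up to sign, and let $W$ have the remaining vectors as rows. After a signed permutation of its rows, $\operatorname{row}(W-I)=O(1/\ell)$.

**Step 5: from row error to spectral error.** Put $V=WA_1$ and $y=Wz$. Let $Y=\operatorname{Cov}(z,y^{\circ(q-1)})$, minus $3\operatorname{Cov}(z,y)\operatorname{Diag}(\operatorname{Cov}y)$ if $q=4$. As in Lemma 2,
$$Y^\top=V^{\circ(q-1)}\Lambda A_1^\top.$$
Estimate $Y$ on a fresh batch. By Lemma 18, applied to $V$ and to each of its rows, the error is $O(\gamma)(1+\|V\|)$ in spectral norm and $O(\gamma)$ in each column. Replace the rows of $W$ by the normalized columns of the estimate, with signs chosen to agree with the old rows.

Let $r=\operatorname{row}(W-I)$ and $u=\|W-I\|$, and let $E$ be the off-diagonal part of $V$. Then $V^{\circ(q-1)}=\operatorname{Diag}(V)^{q-1}+E^{\circ(q-1)}$. The last term has row norms at most $\operatorname{row}(E)^2$ and, by (1), spectral norm at most $\operatorname{row}(E)\|E\|$. Hence the new errors satisfy
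$$r_+\le C(r^2+\gamma),\qquad u_+\le C(r+\gamma)u+C\gamma.$$
Initially $r=O(1/\ell)$ and $u\le\sqrt d$. After $O(\ell)$ iterations, $u=O(\gamma)$. Output $W\widehat\Sigma^{-1/2}$. ∎

### D.3 Proof of Theorem 10

Apply Theorem 9 to half of the records, using Lemmas 19 and 20. Here $T=O(\ell)$, $n_0=\tilde O(d^{q/2})$ and $m=\tilde O(Gw/R)=\tilde O(d^{3/2})$. This releases $W$ with $\|WA-I\|\le2R$, after relabeling the sources.

Split the other half into $\lceil\log_2N\rceil$ batches. On each batch, release the clipped average of $g$ by the $(\epsilon,\delta)$ Gaussian mechanism and apply $U$. Each record enters only one private computation, so the whole algorithm is $(\epsilon,\delta)$-DP.

W.h.p. nothing is clipped, and each released statistic has error
$$\|h\|_{\rm op}=\tilde O\big(\sqrt{d/N}+d^{3/2}/(N\epsilon)\big)\le R/C_0.$$
By (3), each step gives $\|V_+-I\|\le\frac12\|V-I\|+C_0\|h\|_{\rm op}$, so the iterates stay within $2R$ of $I$. Iterating proves the error bound. The total failure probability is less than $0.01$. ∎

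### D.4 Proof of Theorem 12

Let $\Theta=(\mathbb R^d)^k$ with $\mathsf d(\theta,\theta')=\max_j\|\theta_j-\theta'_j\|$. Let $\Gamma$ permute the centers, and put $R=8\sqrt\ell$. The statistic has $k$ blocks. The block of the center nearest to $x$ is $(R,x-\theta_j)$, and the others are zero. Given blocks $(u_j,v_j)$, the update is $\theta_j\leftarrow\theta_j+Rv_j/u_j$. Smooth by Gaussian noise of standard deviation $cR/(\sqrt d+\ell)$ per coordinate, so that $LR=\operatorname{poly}(k,d,\ell)$.

Suppose each $\theta_j$ is within $R$ of $\mu_j$. The centers are then at least $8R$ apart. A record from component $j$ is misassigned only if its noise exceeds $3R$ in one of $k-1$ fixed directions. This has probability at most $ke^{-9R^2/2}$. So for a fixed pair $\theta,\theta'$, all records are correctly assigned, except with probability $e^{-100\ell}$. Condition (C1) then holds w.h.p. with $G=O(\sqrt d+\ell)$.

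For $m\ge\ell^Cd/\omega$, the empirical component weights and means satisfy $\hat\omega_j\ge\omega/2$ and $\|\hat\mu_j-\mu_j\|=\tilde O(\sqrt{d/(\omega m)})\le R/2$ w.h.p. With error $e_j=(a_j,b_j)$ in block $j$, the new center is
$$\hat\mu_j+\frac{b_j+(a_j/R)(\theta_j-\hat\mu_j)}{\hat\omega_j+a_j/R}.\tag{5}$$
Take $|e|=(100/\omega)\max_j\|e_j\|$. For $|e|\le R$, the denominator is at least $0.49\omega$. The derivative of (5) has norm at most $1/40$ in $\theta_j$ and at most $6/\omega$ in $e_j$. This gives (C2) and (C3), with $Gw/R=\tilde O(d/\omega)$.

Apply Theorem 9 to half of the records. Then make one update on the other half with the Gaussian mechanism, for which $|e|=\tilde O(d/(\omega N\epsilon))\le R$. Formula (5) gives the stated error. ∎

## Appendix E: Proof of Theorem 11

**The instances.** Let every source have the law of $(2E_1-E_2-1)/\sqrt5$, where $E_1,E_2$ are independent standard exponentials. This law belongs to the model for both values of $q$. Its density $f$ has a $\sqrt5$-Lipschitz logarithm. Put $h=\lfloor d/2\rfloor$ and
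$$A_H=\begin{pmatrix}I_h&0\\H&I_h\end{pmatrix},$$
with one more diagonal $1$ if $d$ is odd. Give $H$ independent $\mathcal N(0,a^2)$ entries, where $a=20\eta/\sqrt h$.

**An estimator of $H$.** For large $h$, we have $\|H\|\le60\eta$ and $\|H\|_F\le2ah$ with probability at least $0.99$. Suppose also that $\operatorname{loss}(\widehat W)\le\eta$. Then rounding the entries of $\widehat W$ recovers $\Pi$. The lower-left block of $-\Pi^\top\widehat W$ is within $2\eta\sqrt h=ah/10$ of $H$ in Frobenius norm.

Let $\widehat H$ be this block projected onto the Frobenius ball of radius $2ah$, or zero if rounding fails. It is $(\epsilon,\delta)$-DP, and it is within $ah/10$ of $H$ with probability at least $0.89$. Since $\|H\|_F/(ah)\to1$ in mean square,
$$\mathbb E\langle\widehat H,H\rangle\ge\big(1-0.1-3\cdot0.11-o(1)\big)a^2h^2\ge a^2h^2/2.$$

**The score identity.** For a record $x=(u,v+Hu)$, the score with respect to $H$ is $S=\psi(v)u^\top$, where $\psi=-f'/f$ acts entrywise. Its entries are centered and uncorrelated, with variance at most $5$. Because $\widehat H$ is bounded and $\ln f$ is Lipschitz, we may differentiate $\mathbb E[\widehat H\mid H]$ under the integral. Gaussian integration by parts gives
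$$\sum_{i=1}^N\mathbb E\langle\widehat H,S_i\rangle=\mathbb E\operatorname{div}_H\mathbb E[\widehat H\mid H]=a^{-2}\,\mathbb E\langle\widehat H,H\rangle\ge h^2/2.\tag{6}$$
By Cauchy–Schwarz, the left side is at most $2ah\sqrt{5Nh^2}$. Hence $N\ge1/(80a^2)=\Omega(d/\eta^2)$.

**The privacy constraint.** Let $Y=\langle\widehat H,S_i\rangle$. Let $Y'$ be the same inner product when $\widehat H$ is computed with record $i$ resampled and $S_i$ is kept. Their laws are $(\epsilon,\delta)$-close, and
$$\mathbb EY'=0,\qquad\|Y'\|_{L^2}=O(ah),\qquad\|Y\|_{L^2}=O(ah^2).$$
For $t>0$ we have $\mathbb P(Y>t)\le e^\epsilon\mathbb P(Y'>t)+\min\{\delta,\|Y\|_{L^2}^2/t^2\}$. The analogous inequality holds for negative tails with $Y$ and $Y'$ exchanged. Integrating both gives
$$\mathbb EY\le(e^\epsilon-e^{-\epsilon})\,\mathbb E|Y'|+2\sqrt\delta\,\big(\|Y\|_{L^2}+\|Y'\|_{L^2}\big)=O(\epsilon ah),$$
where we used $\sqrt\delta\le\epsilon/d$. Substituting into (6) yields $N=\Omega(h/(a\epsilon))=\Omega(d^{3/2}/(\eta\epsilon))$. ∎
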